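# Multi-Robot Coverage by Gossip in Bounded Groups: Global Optimality from Local Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed coverage algorithms improve a deployment by local moves, and their regret is measured against local equilibria, which can be far from optimal. We show that local moves suffice once a bounded number of neighbors move together. Let each of $N$ robots be able to re-optimize, with its $k-1$ nearest teammates, the territory they already own. For a positive $C^1$ sensory field and all large $N$, every configuration that no such group can improve costs at most $1+O(k^{-1/d})$ times the global minimum. This holds in every dimension $d\ge2$, for every norm, and in non-convex environments. It follows from an inequality that bounds the cost of an arbitrary configuration by a group version of the coverage regret of Wei, McDonald and Srivastava. Random group gossip therefore reaches this quality from any initial configuration in $O(N^{1+\kappa})$ expected rounds, where $\kappa\to0$ as $k\to\infty$, and it can need $\Omega(N)$ rounds. A Hölder bound on the field gives no such guarantee.

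## I. Introduction

A large robot team can rarely plan as one body. Each robot talks to a few teammates, and the deployment improves through small rearrangements. A basic question is whether these rearrangements add up to a good deployment.

In the *coverage problem* [1], $N$ robots position themselves to minimize the distance to the nearest robot, weighted by a sensory field $\phi$. Lloyd's algorithm [1], [2] and its gossip version [3] lead to centroidal Voronoi partitions. Durham *et al.* [4] let two neighbors re-solve the problem on their joint territory, which leads to the smaller class of *pairwise-optimal* partitions. These convergence results do not compare the final cost with the global minimum.

The gap carries over to *adaptive* coverage, where $\phi$ must be learned. Wei, McDonald and Srivastava [5] point out that the regret bound of Benevento *et al.* [6] assumes that Lloyd's algorithm finds the global minimum. They avoid this assumption through a local *coverage regret*, which vanishes at centroidal Voronoi partitions; see also [7]. However, a configuration with zero coverage regret can exceed the optimal cost by a power of $N$. We ask whether some local regret certifies global near-optimality, and how fast a local algorithm can reach it.

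The classical approximation guarantees use moves that are not local in space. Relocating one center anywhere gives a constant factor [8], and relocating several gives $1+\varepsilon$ in fixed dimension [9], [10]. Sadeghi *et al.* [11] obtain a constant factor for robots by relaying such moves through the team. In quantization theory, Zador's theorem [12] and the spacing estimates of [13], [14] describe global minimizers. For descent methods, there are error bounds for an equal-mass variant started from separated points [15], an analysis near the hexagonal lattice [16], and convergence to critical points [17].

This paper makes three contributions. First, we prove that the regret of groups of $k$ nearest neighbors controls the global cost up to a factor $1+O(k^{-1/d})$, with constants independent of $N$ (Theorem 6). Second, we determine the worst-case convergence rate of group gossip, up to a loss in the exponent that vanishes as $k$ grows (Theorem 7). Third, we derive guarantees for grid graphs and unknown fields, and show that smoothness of the field is needed.

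The difficulty is that a group can set its density of robots correctly only up to a small error. A path across the environment meets about $(N/k)^{1/d}$ groups, so these errors could compound, and for rough fields they do. We show that local optimality makes the *stress* of the configuration nearly isotropic. Force balance then keeps its *pressure* nearly constant across the environment. The stress is the usual virial stress of particle systems [18]. Our cut-and-paste estimates are in the spirit of [19], and the passage across scales uses ideas from [20], [21].

Section II formulates the problem. Sections III and IV present and analyze the algorithm. Section V gives applications and a counterexample, and Section VI concludes.

## II. Problem Formulation

Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on the environment, the norm, the cost exponent and the field. The same holds for constants implicit in $\asymp$ and $O(\cdot)$. A subscript indicates further dependence.

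### A. Representation of Environment

Let $D\subset\mathbb R^d$, $d\ge2$, be the closure of a bounded connected open set with Lipschitz boundary. Fix any norm $\|\cdot\|$, and let $\rho(x,y)$ be the length in this norm of a shortest path in $D$. The $\ell_1$ norm gives the continuum limit of a grid graph.

Write $B(x,t)$ for $\rho$-balls, $|A|$ for volume, and $\delta(x)$ for the max-norm distance to $\partial D$. We use these standard properties of Lipschitz domains.

- **(D1)** $\|x-y\|\le\rho(x,y)\le C\|x-y\|$, with equality on the left if the segment $[x,y]$ lies in $D$.
- **(D2)** $|B(x,t)|\asymp t^d$ for $t\le\operatorname{diam}D$, and $|\{\delta\le t\}|\le Ct$.
- **(D3)** There is $x_0\in D$ such that every $x\in D$ is joined to $x_0$ by a $C$-Lipschitz curve $\Gamma_x:[0,1]\to D$ with $\delta(\Gamma_x(t))\ge c\,(t+\delta(x))$.

**Assumption 1.** The field $\phi$ is positive and $C^1$ in a neighborhood of $D$.

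### B. Voronoi Partition and Coverage Problem

Fix $r\ge1$. The cost in [4], [5] has $r=1$, and the classical cost in [1] has $r=2$. For a configuration $\eta\in D^N$, set
$$\rho_\eta(x)=\min_i\rho(x,\eta_i),\qquad \mathcal H(\eta)=\int_D\rho_\eta^r\,\phi,\qquad \mathcal H_N^*=\min_{\eta\in D^N}\mathcal H(\eta).$$
A *Voronoi partition* is a measurable partition $(P_i)$ of $D$ that assigns each point to a nearest robot. Robots may coincide and cells may be empty.

Put $\alpha=r/d$ and $\beta=1/(1+\alpha)$. By (D2), $\mathcal H_N^*\asymp N^{-\alpha}$. We use Zador's theorem [12, Thms. 6.2 and 7.5]: there is $\zeta>0$ such that, for each bounded, compactly supported $h\ge0$ with positive integral,
$$\lim_{N\to\infty}N^\alpha\min_{a_1,\dots,a_N\in\mathbb R^d}\int\min_j\|x-a_j\|^r\,h(x)\,dx=\zeta\Big(\int h^\beta\Big)^{1+\alpha}.\tag{1}$$
Moreover, the empirical distributions of minimizers converge weakly to the probability density proportional to $h^\beta$.

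### C. Performance Evaluation

**Definition 1 (Group coverage regret).** Let $k\le N$. The *group* $S_i$ consists of robot $i$ and its $k-1$ nearest teammates. Its *territory* is $T_i=\bigcup_{j\in S_i}P_j$, and its *gain* is
$$g_i=\int_{T_i}\rho_\eta^r\,\phi-\min_{a\in D^k}\int_{T_i}\rho_a^r\,\phi .$$
The group coverage regret is $R_k(\eta)=\sum_i g_i$. Ties in forming cells and groups may be broken arbitrarily.

A group can compute its gain from its own positions and the field on its territory. The quantity $R_1$ is the continuum form of the instantaneous regret of [5] at a Voronoi partition, except that we do not confine new positions and paths to the cell. The condition $R_2=0$ is a nearest-neighbor form of pairwise optimality.

The regret $R_1$ does not control the cost. For a uniform field on the Euclidean unit square, robots at the centers of $N$ equal parallel strips have $R_1=0$ and $\mathcal H/\mathcal H_N^*\asymp N^{r/2}$.

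## III. Group Gossip Algorithm

The algorithm extends the pairwise rule of [4] to groups.

> **Algorithm 1: Group gossip**
>
> **Input:** field $\phi$, group size $k$, any initial configuration.
>
> **Repeat:**
> 1. Form the Voronoi partition, giving tied points to the smallest index.
> 2. Choose a robot $i$ uniformly at random and form $S_i$, breaking ties among teammates uniformly at random.
> 3. If $g_i>0$, move the members of $S_i$ so that the cost of serving $T_i$ falls by at least $g_i/2$.

A *round* consists of $N$ steps, so each robot is chosen once per round on average. Time counts updates rather than travel. Each step approximately solves a $k$-point problem, and $\mathcal H$ never increases.

## IV. Analysis of Group Gossip Algorithm

We first describe a configuration of small regret at the scale of one group. We then use force balance to compare distant groups, and finally prove the two main theorems.

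Let $k$ be large and $N\ge k$. Put
$$L=k^{1/d},\qquad\tau=L^{-1/2},\qquad R=R_k(\eta),\qquad w=R^{1/(d+r)}.$$
Let $\lambda(x)$ be the distance from $x$ to its $k$-th nearest robot. This function is 1-Lipschitz for $\rho$. Define the *local spacing* $s(x)=\lambda(x)/L$.

### A. Spacing within a Group

**Lemma 1 (Local spacing).** For all $x\in D$, $\rho_\eta(x)\le C\max\{w,s(x)\}$. There is a constant $C_0$ such that, if $s(x)>C_0w$, then:

1. the robots in $B(x,\lambda(x)/5)$ belong to one group and are $cs(x)$-separated;
2. $\rho_\eta\le Cs(x)$ on that ball;
3. each robot in $B(x,\lambda(x)/10)$ is within $Cs(x)$ of every point of its cell.

*Proof.* Let $\sigma_j$ be the distance from robot $j$ to its nearest teammate, and put
$$G_j=\sup_{t\in2^{\mathbb Z}}t^r\,\big|P_j\cap\{t\le\rho_\eta<2t\}\big|.$$
The cell $P_j$ contains the open ball of radius $\sigma_j/2$ about $\eta_j$, so $G_j\ge c\sigma_j^{d+r}$.

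**Step 1 (Two moves).** The shell $P_j\cap\{t\le\rho_\eta<2t\}$ splits into $C$ pieces of diameter at most $t/2$. Inserting a robot in the largest piece of the best shell saves at least $cG_j$.

Next, hand $P_j$ to a robot at distance $\sigma$ from $\eta_j$. For any $M\ge1$, this costs at most
$$C\int_{P_j}\big((\rho_\eta+\sigma)^r-\rho_\eta^r\big)\le C_M\sigma^{d+r}+CG_j/M.\tag{2}$$
Indeed, the first term covers $\{\rho_\eta\le2M\sigma\}$, and a shell with $t\ge M\sigma$ contributes at most $CG_j\sigma/t$.

The group $S_j$ can hand $P_j$ to a nearest teammate and reinsert robot $j$ in $P_j$. Taking $M$ large gives
$$G_j\le C(g_j+\sigma_j^{d+r}).\tag{3}$$

**Step 2 (Holes).** Suppose $t=\rho_\eta(y)>Cw$. On $B(y,t/2)$ we have $\rho_\eta\asymp t$, and this ball is served by robots within $2t$ of $y$. Summing (3) over these robots gives
$$ct^{d+r}\le R+\sum_j\sigma_j^{d+r}.$$
The open balls of radius $\sigma_j/2$ about them are disjoint. Hence $\sum_j\sigma_j^d\le Ct^d$ if all $\sigma_j\le t$. It follows that some robot within $2t$ of $y$ has $\sigma_j\ge ct$.

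**Step 3 (One group).** Suppose $\sigma_i>Cw$. Let $j,j'$ be the two closest members of $S_i$, at distance $\sigma\le\sigma_i$. For any other member $l$, hand $P_j$ to $j'$ and insert $j$ in $P_l$. By (2) and (3),
$$\sigma_l^{d+r}\le C(R+\sigma^{d+r}).$$
This also holds trivially for $l=j,j'$. Taking $l=i$ gives $\sigma\ge c\sigma_i$. Thus the members are $c\sigma_i$-separated, and all have $\sigma_l\le C\sigma_i$.

Put $\lambda_i=\lambda(\eta_i)$. Every robot closer than $\lambda_i$ to $\eta_i$ is a member. Step 2 therefore gives $\rho_\eta\le C\sigma_i$ on $B(\eta_i,\lambda_i/4)$. Packing and covering by $k$ balls now give $\lambda_i\asymp L\sigma_i$.

**Step 4 (Conclusion).** Suppose some $y\in B(x,\lambda(x)/100)$ has $\rho_\eta(y)>Cw$. Step 2 supplies a robot $i$ to which Step 3 applies, with
$$\rho(x,\eta_i)\le\lambda(x)/100+C\lambda_i/L.$$
Since $\lambda$ is 1-Lipschitz and $L$ is large, $\rho(x,\eta_i)\le\lambda(x)/50$. Hence $\sigma_i\asymp s(x)$ and $B(x,\lambda(x)/5)\subset B(\eta_i,\lambda_i/4)$. This gives items 1 and 2 whenever such a $y$ exists.

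Taking $y=x$ proves the first assertion of the lemma. If $s(x)>C_0w$, a suitable $y$ exists, because $k$ balls of radius $cs(x)$ cannot cover $B(x,\lambda(x)/100)$.

Finally, $\rho_\eta=\rho(\cdot,\eta_j)$ along a shortest path from $\eta_j$ to any point of $P_j$. So item 2 implies item 3. ∎

### B. Equilibrium within a Group

Boxes and cubes are axis-parallel, and are half-open when we count points. We use the elementary inequality
$$v^{1+\alpha}\mu^{-\alpha}\ge(1+\alpha)v-\alpha\mu+c\,\frac{(v-\mu)^2}{v+\mu},\qquad v,\mu>0.\tag{4}$$

**Lemma 2 (Uniform field).** Consider the field $1$ and the distance $\|x-y\|$.

1. Any $m$ points serve a parallelepiped $A$ at cost at least $\zeta|A|^{1+\alpha}m^{-\alpha}$.
2. A cube $Q$ contains $m$ points that serve it at cost at most $(1+Cm^{-1/d})\,\zeta|Q|^{1+\alpha}m^{-\alpha}$.

*Proof.* For item 1, tile $A$ with $j^d$ scaled copies of the configuration and let $j\to\infty$ in (1).

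For item 2 we may assume that $m$ is large. On a much larger cube $U$, let the finite set $Y$ minimize
$$\int_U\operatorname{dist}(x,Y)^r\,dx+\alpha\zeta\,\#Y.$$
Testing with one insertion shows $\operatorname{dist}(\cdot,Y)\le C$ on $U$. Testing with one deletion then shows that $Y$ is $c$-separated. Define the additive function
$$e(A)=\int_A\operatorname{dist}(x,Y)^r\,dx+\alpha\zeta\,\#(Y\cap A)-(1+\alpha)\zeta|A|.$$

Choose $t\asymp m^{1/d}$ so that each cube of side $t$ in $U$ contains more than $m$ points. A box $A\subset U$ with sides at most $t$ is served by at most $Ct^{d-1}$ outside points. Item 1 and (4) give $e(A)\ge-Ct^{d-1}$.

By (1), $e(U)\le o(|U|)$. Letting the side of $U$ be a large multiple of $t$, we find a cube of side $t$ with $e\le1$. Each of its subcubes $Q'$ has $e(Q')\le Ct^{d-1}$, because the complement of $Q'$ in it consists of at most $2d$ boxes.

Shrink $Q'$ continuously. Its number of points jumps by at most $Ct^{d-1}$. We can therefore stop at $m-O(t^{d-1})$ points, leaving enough spare points to serve the boundary layer of $Q'$ from inside at bounded distance. The resulting $m$ points have cost at most
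$$\zeta\big((1+\alpha)|Q'|-\alpha m\big)+Ct^{d-1}\le\zeta|Q'|^{1+\alpha}m^{-\alpha}+Cm^{1-1/d}.$$
Since $|Q'|\asymp m$, rescaling proves the claim. ∎

We now fix the setting for Lemmas 3–5. Let $Q(x,t)$ be the cube with center $x$ and half-side $t$. Put $\ell=c_1\lambda$, where $c_1$ is a small constant depending on $D$ and the norm. In particular, $\ell$ is $\frac1{100}$-Lipschitz in the max norm, and $D\cap Q(x,10\ell(x))\subset B(x,\lambda(x)/10)$.

Put $\gamma=C_*\tau$, where the large constant $C_*$ is fixed in Lemma 5. The constants $c,C$ in Lemmas 3–5 do not depend on $C_*$. We take $k$ large enough that $\gamma\le1/(8(d+r))$, and afterwards choose $s_0=s_0(k)$ small. The standing hypothesis is that, for some $x_1\in D$,
$$0<\bar s:=s(x_1)\le s_0,\qquad w<\bar s^{\,1+2\gamma}.\tag{5}$$

Write $\Lambda=\log(1/\bar s)$ and $u(x)=\log(s(x)/\bar s)$. For small $s_0$ we have $\tau\Lambda\ge1$. Also, wherever $|u(x)|\le\gamma\Lambda+1$,
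$$w\le\tau s(x),\qquad\ell(x)\le\tau^2,\qquad\operatorname{osc}_{D\cap Q(x,\ell(x))}\nabla\phi\le\tau.\tag{6}$$
Call $x$ *regular* if $|u(x)|\le\gamma\Lambda+1$ and $\delta(x)\ge10\ell(x)$. Set
$$\Omega=\{x\in D:\ |u(x)|\le\gamma\Lambda,\ \ \delta(x)\ge20\ell(x)\}.$$
For $x\in\Omega$, all points of $Q(x,8\ell(x))$ are regular.

At a regular point $x$, Lemma 1 applies. Cells meeting $Q(x,5\ell(x))$ have radius at most $Cs(x)\le C\ell(x)/L$, and $\rho$ is the norm distance on them. Write
$$f=\|\cdot\|^r,\qquad z(y)=y-\eta_j\quad(y\in P_j).$$
On these cells, $\rho_\eta^r=f(z)$ and $\nabla(\rho_\eta^r)=\nabla f(z)$ almost everywhere.

Although $f$ need not be smooth, for small matrices $W$ and vectors $|v|\le s$ we have
$$\int_{\|z\|\le Cs}\!\big[f(z+Wz+v)-f(z)-\nabla f(z)\cdot(Wz+v)\big]dz\le Cs^{d+r}\Big(|W|^2+\frac{|v|^2}{s^2}\Big).\tag{7}$$
To see this, scale to $s=1$. The integrand is nonnegative by convexity, so it suffices to integrate it against $e^{-|z|^2}$ over $\mathbb R^d$. That integral is the first-order Taylor remainder of $(W,v)\mapsto\int f(z+Wz+v)e^{-|z|^2}dz$, which is smooth by a change of variables.

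**Lemma 3 (Local equilibrium).** Let $m(A)$ be the number of robots in a box $A$, and put $q_A=\zeta(|A|/m(A))^\alpha$. Let $x$ be regular, $Q=Q(x,\ell(x))$ and $q_x=q_Q$. Then $q_x\asymp s(x)^r$, and every box $A\subset Q$ satisfies
$$\Big|\int_A\big(f(z)-q_x\big)\Big|+\Big|\int_A\big(\nabla f(z)\,z^\top-\alpha q_xI\big)\Big|\le C\tau q_x|Q|.\tag{8}$$
If moreover $|A|\asymp|Q|$, then
$$q_A=(1+O(\tau))\,q_x,\qquad\int_Af(z)\le(1+C/L)\,q_A|A|.\tag{9}$$

*Proof.* By Lemma 1, $m(Q)\asymp L^d$ and $Q$ lies in the territory of one group. All but $CL^{d-1}$ of the robots in $Q$ have their cells inside $Q$. Move those robots to the points given by Lemma 2. This does not raise the cost outside $Q$, and the gain is at most $R\le s(x)^{d+r}$. Since $\phi$ varies on $Q$ by a factor $1+O(1/L)$,
$$\int_Qf(z)\le(1+C/L)\,q_x|Q|.\tag{10}$$

At most $m(A)+CL^{d-1}$ robots serve $A$. For a matrix $M$ near $I$, put
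$$v=\frac{|A|}{|Q|},\qquad\mu=\frac{m(A)+CL^{d-1}}{m(Q)},\qquad e_M=\frac1{q_x|Q|}\int_Af(Mz).$$
Applying Lemma 2 to the parallelepiped $MA$ and the points $M\eta_j$ gives
$$e_M\ge(\det M)^\alpha\,v^{1+\alpha}\mu^{-\alpha}.\tag{11}$$

Partition $Q$ into $A$ and at most $2d$ other boxes. Over these boxes, the values $e_I$ sum to at most $1+C/L$ by (10). The values $(1+\alpha)v-\alpha\mu$ sum to at least $1-C/L$. By (4) and (11), each box therefore satisfies
$$|v-\mu|\le C\tau,\qquad|e_I-v|\le C\tau,\qquad e_I\le v^{1+\alpha}\mu^{-\alpha}+C/L.$$
This proves (9) and bounds the first term of (8).

Now take $M=I+\tau W$ with $|W|\le1$, and recall that $\tau^2=1/L$. By (11) and the last display,
$$e_M\ge e_I+\tau\alpha\,e_I\operatorname{tr}W-C\tau^2.$$
Summing (7) over the cells gives
$$e_M\le e_I+\frac{\tau}{q_x|Q|}\int_A\nabla f(z)\cdot Wz+C\tau^2.$$
Comparing these bounds for $W$ and $-W$ bounds the second term of (8). ∎

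### C. Force Balance across Groups

Lemma 3 compares neighboring groups with error $O(\tau)$. The next lemma gives the same error, on average, over cubes of any size. Write $p_Q$ for the mean of a function $p$ on $Q$.

**Lemma 4 (Pressure).** There is a positive $C^1$ function $p$ on $\Omega$, with $p(x)=(1+O(\tau))\,q_x\phi(x)^{1-\beta}$, such that every cube $Q\subset\Omega$ satisfies:

- **(a)** $\int_Q|p-p_Q|\le C\tau\,p_Q|Q|$;
- **(b)** $\int_Q\exp\big(c\,|\log(p/p_Q)|/\tau\big)\le C|Q|$;
- **(c)** $|\log(p/p_Q)|\le C\tau\Lambda$ on $Q$.

*Proof.* **Step 1 (Definition).** Since $\ell$ is $\frac1{100}$-Lipschitz, the Whitney construction gives finitely many regular points $x_a$ and cubes $Q_a=Q(x_a,\ell_a)$, with $\ell_a=\ell(x_a)$, whose triples $3Q_a$ have bounded overlap. It also gives smooth functions $\chi_a\ge0$, supported in $\frac12Q_a$, that sum to one on the regular set and satisfy $|\nabla^j\chi_a|\le C_j\ell_a^{-j}$.

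If $x,x'$ are regular and their cubes overlap in a fixed proportion, (8) gives $q_x/q_{x'}=1+O(\tau)$. Define
$$q=\sum_a\chi_aq_{x_a},\qquad p=q\,\phi^{1-\beta}.$$
In the interior of the regular set,
$$q(x)=(1+O(\tau))\,q_x,\qquad|\nabla\log q|+|\nabla\log p|\le C\tau/\ell.\tag{12}$$

**Step 2 (Residual forces).** For a robot $j$ in some $Q_a$, write $s=s(\eta_j)$ and set
$$F_j=\int_{P_j}\nabla f(z)\,\phi,\qquad b_j=|F_j|\,s^{1-d-r}\le C.$$
By (7), moving this robot by $v$ saves at least $F_j\cdot v-C|v|^2s^{d+r-2}$. The choice $v=c\,s^{2-d-r}F_j$ gives $b_j^2\le Cg_j/s^{d+r}$. By (6), $\sum_jb_j^2\le C\tau^2$.

Let $\bar b_a$ be the mean of $b_j$ over the robots in $Q_a$, and put $G=\sum_a\mathbf 1_{Q_a}\bar b_a/s(x_a)$. The cube $Q_a$ holds $\asymp|Q_a|/s(x_a)^d$ robots. Jensen's inequality and $d\ge2$ therefore give
$$\|G\|_{L^d}^d\le C\sum_jb_j^d\le C\tau^d.\tag{13}$$

**Step 3 (Weak equation).** For a $C^1$ vector field $Z$ compactly supported in $Q$, define
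$$\mathcal L(Z)=\int q\,\big[(1+\alpha)\phi\operatorname{div}Z+Z\cdot\nabla\phi\big].$$
We claim that
$$|\mathcal L(Z)|\le C\int q\,\big[\tau|\nabla Z|+(\tau+G)|Z|\big].\tag{14}$$

Let $Z_a$ be the mean of $Z$ on $\frac12Q_a$, and put $\tilde Z=\sum_a\chi_aZ_a$. Because $Q\subset\Omega$, all cubes $Q_a$ that contribute below lie in the regular set. Integration by parts, (12) and Poincaré's inequality give
$$|\mathcal L(Z-\tilde Z)|\le C\int q\,\frac\tau\ell\,|Z-\tilde Z|\le C\tau\int q\,|\nabla Z|.$$

Let $M_a$ and $M_a'$ be the means of $|\nabla Z|$ and $|Z|$ on $3Q_a$. On $Q_a$,
$$|\nabla^{j+1}\tilde Z|\le C_j\ell_a^{-j}M_a,\qquad|\nabla^j\tilde Z|\le C_j\ell_a^{-j}M_a'\qquad(j\ge0).\tag{15}$$
The field $\rho_\eta^r\phi\tilde Z$ is Lipschitz and compactly supported, so its divergence integrates to zero. This is the exact identity
$$-\sum_jF_j\cdot\tilde Z(\eta_j)=\int\Big[\phi\,\nabla f(z)\cdot\big(\tilde Z(y)-\tilde Z(y-z)\big)+f(z)\big(\phi\operatorname{div}\tilde Z+\tilde Z\cdot\nabla\phi\big)\Big]dy.\tag{16}$$
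The left side has absolute value at most
$$\sum_a|Z_a|\sum_{\eta_j\in Q_a}|F_j|\le C\int qG|Z|.$$

On the right side of (16), insert $1=\sum_a\chi_a$. In the $a$-th term make the following replacements.

1. Replace $\tilde Z(y)-\tilde Z(y-z)$ by $\nabla\tilde Z(y)\,z$.
2. Freeze $\phi$ and $\nabla\phi$ at $x_a$.
3. Replace $f(z)$ by $q_{x_a}$, and $\nabla f(z)z^\top$ by $\alpha q_{x_a}I$.
4. Unfreeze $\phi$ and $\nabla\phi$.

Each replacement causes an error of at most $C\tau q_{x_a}|Q_a|(M_a+M_a')$. For the first, use (15) and $|z|\le C\ell_a/L$. For the second and fourth, use (6). For the third, use (8), (15) and the inequality
$$\Big|\int\chi h\Big|\le\|\partial_1\cdots\partial_d\chi\|_{L^1}\sup_{\text{boxes }A\subset Q_a}\Big|\int_Ah\Big|,\qquad\chi\in C_c^\infty(Q_a).$$
This inequality follows by writing $\chi$ as the integral of its mixed derivative. We apply it to the entries of $\chi_a\nabla\tilde Z$ and $\chi_a\tilde Z$.

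After the replacements, the right side of (16) equals $\mathcal L(\tilde Z)$. Summing the errors proves (14).

**Step 4 (Oscillation).** Take $Z=\phi^{-\beta}X$ with $X\in C_c^\infty(Q;\mathbb R^d)$. Since $(1+\alpha)\beta=1$, the terms containing $\nabla\phi$ cancel, and
$$\mathcal L(Z)=(1+\alpha)\int p\operatorname{div}X.$$
Define $t$ by $1/t=2/3-1/d$. Apply Hölder's inequality with exponents $3,d,t$, the bound (13), and Sobolev's inequality $\|X\|_{L^t}\le C\|\nabla X\|_{L^{3/2}}$. Then (14) gives
$$\Big|\int p\operatorname{div}X\Big|\le C\tau\,\|p\|_{L^3(Q)}\|\nabla X\|_{L^{3/2}(Q)}.$$

By Bogovskii's theorem [22, Sec. III.3], every $h\in L^{3/2}(Q)$ of mean zero is the divergence of some $X\in W_0^{1,3/2}(Q)$ with $\|\nabla X\|_{L^{3/2}}\le C\|h\|_{L^{3/2}}$. The constant is the same for all cubes. By duality,
$$\|p-p_Q\|_{L^3(Q)}\le C\tau\|p\|_{L^3(Q)}.$$
For small $\tau$ we can replace $p$ by $p_Q$ on the right, which gives (a).

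For (b) we use the stopping argument of [20]. With $C$ as in (a), select the maximal dyadic subcubes $Q'$ on which the mean of $|p-p_Q|$ exceeds $2C\tau p_Q$. They fill at most half of $Q$ and satisfy $p_{Q'}/p_Q=1+O(\tau)$. Almost everywhere outside them, $p/p_Q=1+O(\tau)$. Iterating inside each $Q'$ gives
$$\big|\{y\in Q:|\log(p(y)/p_Q)|>Cj\tau\}\big|\le2^{-j}|Q|,$$
which implies (b).

For (c), fix $y\in Q$. At most $C\Lambda$ halvings lead to a cube containing $y$ of side at most $\ell(y)$. Each halving changes the mean of $p$ by a factor $1+O(\tau)$, by (a). On the last cube, apply (12). ∎

**Lemma 5 (Propagation).** Under (5), $\bar s^{1+\gamma}\le s\le\bar s^{1-\gamma}$ throughout $D$. Moreover, $D'=\{\delta\ge\bar s^{1/2}\}$ lies in $\Omega$, and for some $p_0>0$,
$$\int_{D'}\exp\big(c\,|\log(p/p_0)|/\tau\big)\le C.\tag{17}$$

*Proof.* Call $y$ *deep* if $\delta(y)\ge100\ell(y)$, and put $W_y=Q(y,\delta(y)/2)$. For deep $y$ we have $\delta\ge20\ell$ on $W_y$.

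Since $p\asymp s^r$ and $\tau\Lambda\ge1$, Lemma 4(c) shows that $u$ oscillates by at most $C\tau\Lambda$ on any cube in $\Omega$. For large $C_*$, this is less than $\gamma\Lambda/2$. Consequently, for deep $y$,
$$W_y\text{ contains a point with }|u|\le\gamma\Lambda/2\quad\Longrightarrow\quad W_y\subset\Omega.\tag{18}$$
Indeed, grow a cube from that point to $W_y$ by dilation. While the cube lies in $\Omega$, it satisfies the strict inequality $|u|<\gamma\Lambda$. By continuity it cannot leave $\Omega$.

Now let $|u(x)|\le\gamma\Lambda$. By (D3) and the smallness of $c_1$, there is $t_0\asymp\ell(x)$ such that $\Gamma_x(t)$ is deep for $t\ge t_0$, and $s(\Gamma_x(t_0))/s(x)\in[\frac12,2]$. Sample the curve at times increasing geometrically from $t_0$ to $1$, with ratio $1+c$. This gives a chain of at most $C\Lambda$ cubes $W_y$ ending at $W_{x_0}$. Consecutive cubes overlap in a fixed proportion. If both lie in $\Omega$, their means of $p$ have ratio $1+O(\tau)$, by Lemma 4(a).

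Suppose that $|u|<\gamma\Lambda$ fails somewhere. Since $u(x_1)=0$ and $D$ is connected, some $x$ has $|u(x)|=\gamma\Lambda$. Follow the chain from $x_1$ to $x_0$, and then the reversed chain toward $x$. The first cube lies in $\Omega$ by (18). If an initial segment of the chain lies in $\Omega$, then the ratios of the means and Lemma 4(c) give
$$|u|\le C\tau\Lambda\le\gamma\Lambda/2$$
on that segment. This fixes $C_*$. By (18), the next cube also lies in $\Omega$. At the end of the chain we obtain $|u(x)|\le\gamma\Lambda/2+\log2<\gamma\Lambda$, a contradiction.

This proves the bounds on $s$. For small $s_0$, they imply that $D'\subset\Omega$ and that $\Gamma_x$ consists of deep points for every $x\in D'$. Put $p_0=p_{W_{x_0}}$. If $x\in D'$ and $\delta(x)\asymp2^{-j}$ with $j\ge1$, then (D3) gives a chain of at most $Cj$ cubes from $W_x$ to $W_{x_0}$. Hence $|\log(p_{W_x}/p_0)|\le Cj\tau$.

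By (D2), these points $x$ can be covered by cubes $W_x$ of total volume at most $C2^{-j}$. Lemma 4(b) bounds the integral in (17) by $C\sum_j2^{-j}e^{cCj}$, which is bounded for small $c$. ∎

### D. From Local Regret to Global Cost

We can now prove the main result.

**Theorem 6.** Under Assumption 1 there are constants $C$ and $k_0$ with the following property. For $k\ge k_0$, put
$$\varepsilon_k=Ck^{-1/d},\qquad\kappa_k=Ck^{-1/(2d)}.$$
There are $N_k$ and $c_k>0$ such that, for all $N\ge N_k$, every configuration $\eta\in D^N$ satisfies
$$\mathcal H(\eta)\le(1+\varepsilon_k)\,\mathcal H_N^*\qquad\text{or}\qquad R_k(\eta)\ge c_k\,\mathcal H(\eta)^{\,1+(1+\kappa_k)d/r}.\tag{19}$$
In particular, $R_k(\eta)=0$ implies $\mathcal H(\eta)\le(1+\varepsilon_k)\mathcal H_N^*$.

*Proof.* **Step 1 (Large regret).** Cover $D$ by at most $N/k$ sets of diameter $C(k/N)^{1/d}$. One of them holds $k$ robots, so $\min s\le CN^{-1/d}\le s_0$ for large $N$. By continuity, $s$ attains the value $\bar s=\min\{s_0,\max s\}$. Also $\max s\le C_k\bar s$.

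Suppose $w\ge\bar s^{1+2\gamma}$. Lemma 1 and the boundedness of $D$ give $\rho_\eta\le C_kw^{1/(1+2\gamma)}$. Thus
$$R\ge c_k\mathcal H^{(d+r)(1+2\gamma)/r},$$
which gives the second alternative. Otherwise (5) holds, and we prove the first.

**Step 2 (Boundary layer).** By Lemmas 1 and 5, the robots are $c\bar s^{1+\gamma}$-separated and $\rho_\eta\le C\bar s^{1-\gamma}$. Hence
$$N\ge c\,\bar s^{-d(1-\gamma)},\qquad\mathcal H\ge c\,\bar s^{r(1+\gamma)}.$$
The layer $\{\delta\le2\bar s^{1/2}\}$ has volume at most $C\bar s^{1/2}$. It therefore carries a fraction at most $C\bar s^{1/2-2\gamma(d+r)}$ of the robots and of the cost. This fraction is at most $1/L$ for small $s_0$.

**Step 3 (Interior).** Cover the rest of $D$ by maximal dyadic cubes $A\subset D$ whose side is at most $\inf_A\ell$. These cubes are disjoint, have side comparable to $\ell$, and lie in $D'$. Let $U$ be their union.

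Define $\psi$ on each $A$ by $q_A\phi^{1-\beta}=p_0e^\psi$. By (9), $\psi=\log(p/p_0)+O(\tau)$. Using (9), the identity $m(A)=|A|(q_A/\zeta)^{-1/\alpha}$ and Step 2, we obtain
$$\mathcal H\le\Big(1+\frac CL\Big)p_0\int_Ue^\psi\phi^\beta,\qquad N\le\Big(1+\frac CL\Big)\Big(\frac{p_0}\zeta\Big)^{-1/\alpha}\int_Ue^{-\psi/\alpha}\phi^\beta.\tag{20}$$

**Step 4 (Summary).** Let $\nu$ be the probability measure on $U$ with density proportional to $\phi^\beta$. By (17), $\int e^{c|\psi|/\tau}d\nu\le C$. Taylor expansion gives
$$\log\int e^{t\psi}d\nu\le t\int\psi\,d\nu+C\tau^2\qquad\text{for }t\in\{1,-1/\alpha\}.$$
When we form $\mathcal HN^\alpha$ from (20), both $p_0$ and the linear terms cancel. Since $\tau^2=1/L$,
$$\mathcal H\,N^\alpha\le(1+C/L)\,\zeta\Big(\int_D\phi^\beta\Big)^{1+\alpha}.$$
By (D1) and (1), $\mathcal H_N^*N^\alpha\ge(1-1/L)\,\zeta(\int_D\phi^\beta)^{1+\alpha}$ for large $N$. The first alternative follows. ∎

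We enlarge $k_0$ so that $\varepsilon_k\le1$.

**Remark 1.** Gains can only grow when groups are enlarged. If $N\le k$, let each group be the whole team. Groups of size $\max\{k,N_k\}$ then guarantee the factor $1+\varepsilon_k$ at zero regret for *every* team size.

**Remark 2.** The constants are uniform over any $C^1$-compact family of positive fields. The proof uses only $\min\phi$, $\|\phi\|_{C^1}$, the modulus of continuity of $\nabla\phi$, and the limit (1). That limit is uniform on such a family, because the optimal cost is monotone and homogeneous in $\phi$.

### E. Upper and Lower Bounds on Convergence Time

**Theorem 7.** Let $k\ge k_0$ and $N\ge N_k$. Let $\eta(t)$ be the configuration after $t\ge1$ rounds of Algorithm 1. Let $t^*$ be the number of rounds until $\mathcal H\le(1+\varepsilon_k)\mathcal H_N^*$.

1. From every initial configuration,
$$\mathbb E\,\mathcal H(\eta(t))\le(1+\varepsilon_k)\mathcal H_N^*+C_k\,t^{-\frac r{d(1+\kappa_k)}},\qquad\mathbb E\,t^*\le C_kN^{1+\kappa_k}.$$
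2. If $D$ is convex and all robots start at one depot, then, after enlarging $N_k$ if necessary,
$$\mathbb E\,\mathcal H(\eta(t))\ge c\,(k^2t)^{-r/d},\qquad\mathbb E\,t^*\ge cN/k^2.$$

*Proof.* **Step 1 (Upper bounds).** Put $a=\alpha/(1+\kappa_k)$, and let $H_n$ be the cost after $n$ steps. While $H_n>(1+\varepsilon_k)\mathcal H_N^*$, Theorem 6 shows that the conditional expected decrease in one step is at least $c_kH_n^{1+1/a}/N$.

Let $y_n=\mathbb E[H_n\mathbf 1\{H_n>(1+\varepsilon_k)\mathcal H_N^*\}]$. Monotonicity of the cost and Jensen's inequality give
$$y_{n+1}\le y_n-c_k\,y_n^{1+1/a}/N.$$
Hence $y_{Nt}\le C_kt^{-a}$.

By convexity, $H_n^{-1/a}$ increases in conditional expectation by at least $c_k/N$ per step until the target is reached. It never exceeds $(\mathcal H_N^*)^{-1/a}\le C_kN^{1+\kappa_k}$. Optional stopping bounds $\mathbb E\,t^*$.

**Step 2 (Lower bounds).** Put the depot at the origin. Cover $\mathbb R^d\setminus\{0\}$ by $C$ cones, in each of which unit vectors are at most $1/2$ apart. If $x,y$ lie in one cone and $\|y\|\le\|x\|$, then $\|x-y\|<\|x\|$.

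Fewer than $k$ robots in each cone can have a depot robot in their group. Otherwise, the farthest of them would have $k-1$ teammates strictly closer than the depot.

Among the robots at the depot, only the one with the smallest index owns territory. If $m\ge k$ robots are there, their groups lie entirely at the depot. The expected number of these groups that contain the owner is $1+(m-1)\frac{k-1}{m-1}=k$, and the other groups have zero gain. If $m<k$, there are fewer than $k$ such groups anyway.

A step therefore releases robots from the depot with probability at most $Ck/N$, and releases at most $k$. The number $K$ of robots away from the depot satisfies $\mathbb EK\le Ck^2t$ after $t$ rounds. Since $\mathcal H\ge c(1+K)^{-\alpha}$, Jensen's inequality gives the first bound. At time $t^*$ we must have $1+K\ge cN$, so optional stopping gives the second. ∎

The exponent in (19) cannot be lowered below $1+d/r$ for any fixed $k$. Otherwise Step 1 would give decay faster than $t^{-r/d}$, contradicting Step 2 as $N\to\infty$.

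## V. Applications and a Counterexample

### A. Grid Graphs

Divide $[0,1]^d$ into $n^d$ equal cubes, and join the centers of adjacent cubes by edges of length $1/n$. For $d=2$ this is the type of environment simulated in [5]. Define costs and gains as before, with $r=1$, graph distances, positions at vertices, and sums normalized by $n^{-d}$.

**Corollary 8.** Let $k\ge k_0$ and $N\ge N_k$. For all sufficiently large $n$, every configuration with zero group regret on the grid costs at most $1+2\varepsilon_k$ times the optimum on the grid.

*Proof.* Suppose this fails along a sequence $n\to\infty$. Extend the cells to unions of small cubes. Along a subsequence, the configurations converge to some $\eta$, the groups are constant, and the cell indicators converge weak-$*$ to weights $\pi_i$. These weights sum to one, and $\pi_i$ vanishes almost everywhere that robot $i$ is not nearest in $\ell_1$ distance. The groups are valid groups for $\eta$.

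The functions $\rho_a\phi$, $a\in D^k$, form a compact family in $C(D)$. So gains pass to weak-$*$ limits, and the gains of the weighted cells vanish. By finely splitting the tie regions, we can express $(\pi_i)$ as a weak-$*$ limit of Voronoi partitions of $\eta$. Their regrets tend to zero, so (19) gives $\mathcal H(\eta)\le(1+\varepsilon_k)\mathcal H_N^*$. The grid costs and grid optima converge to $\mathcal H(\eta)$ and $\mathcal H_N^*$, a contradiction. ∎

### B. Unknown Fields

Suppose that $\phi$ belongs to a known $C^1$-compact family $\mathcal F$ of positive fields, and that samples carry independent Gaussian noise. We use the deterministic sequencing of [5], with Algorithm 1 as its coverage phase.

In epoch $j$, the team samples each point of a fixed finite net $m$ times and pools the data. We assume that this takes a bounded number of rounds. The team chooses $\hat\phi_j\in\mathcal F$ closest to the running sample means in the max norm on the net. It then runs $2^j$ rounds of Algorithm 1 with $\hat\phi_j$.

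**Corollary 9.** Let $k\ge k_0$ and $N\ge N_k$. For a sufficiently fine net and sufficiently large $m$, there is $C'$ independent of $T\ge2$ such that
$$\mathbb E\sum_{t=1}^T\big(\mathcal H(\eta(t))-(1+2\varepsilon_k)\mathcal H_N^*\big)_+\le C'\log T.$$

*Proof.* By equicontinuity and Gaussian tail bounds, we can choose the net and $m$ so that $\|\hat\phi_j/\phi-1\|_\infty\le\varepsilon_k/10$ with probability at least $1-2^{-j}$. On this event, a $(1+\varepsilon_k)$-optimal configuration for $\hat\phi_j$ is $(1+2\varepsilon_k)$-optimal for $\phi$. By Theorem 7 and Remark 2, the expected time to reach one is bounded independently of $j$. Each of the $O(\log T)$ epochs thus contributes a bounded expected amount. ∎

The logarithmic rate comes from the slack in the benchmark, so it is not comparable with the rate in [5]. The benchmark here is global, and no global optimizer is assumed.

### C. Rough Fields

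Without differentiability, the errors of neighboring groups can compound even when the field is almost constant.

**Proposition 10.** Let $D=[0,1]^d$ with the Euclidean norm and $r=2$. For all $k$ and $M$, there are smooth fields $\phi_N$ that converge to $1$ in every Hölder norm of exponent less than one and have the following property. For all large $N$, some configuration has $R_k=0$ and $\mathcal H\ge M\mathcal H_N^*$ under $\phi_N$.

*Proof.* Choose a smooth positive field $\psi$ such that $\psi^\beta$ has a very small share of its mass in the left half of $D$. Let $\eta$ be globally optimal for $\psi$. By the density statement following (1), only a small fraction of the robots lie in that half. With a suitable $\psi$, we have $\mathcal H(\eta)\ge M\mathcal H_N^*$ for large $N$ under every field with values in $[\frac12,2]$.

Put $h=N^{-1/d}$, and let constants depend on $k$ and $\psi$. Steps 2 and 3 of Lemma 1, with the whole team as one group, show that the robots are $ch$-separated and that the cells have radius at most $Ch$. Each robot is the $\psi$-centroid of its cell. Hence, for some $b>0$, the Euclidean balls of radius $5bh$ about the robots are disjoint and lie in $D$. Also $\int_{P_j}z=O(h^{d+2})$, where $z=x-\eta_j$.

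Fix a nonzero smooth radial function $\omega\ge0$, supported in radius $b/(4\sqrt k)$. Put $\omega_j(x)=\omega((x-\eta_j)/h)$ and
$$\phi_N(x)=1+\sum_j\omega_j(x)\big(Kh+v_j\cdot(x-\eta_j)\big).$$
Here $K$ is a large constant, and $v_j=O(1)$ is chosen so that $\int_{P_j}z\,\phi_N=0$. Then $\phi_N-1=O_K(h)$ and $\nabla\phi_N=O_K(1)$, which gives the Hölder convergence.

On a territory $T_i$, write
$$\phi_N=\frac{\psi}{\psi(\eta_i)}+e+Kh\sum_j\omega_j.$$
Then $|e|\le Ch$ with $C$ independent of $K$, and $\int_{P_j}z\,e=0$ for each $j\in S_i$.

Suppose that positions $a\in D^k$ lower the cost of $T_i$ under $\phi_N$, and put $\Delta=\rho_a^2-\rho_\eta^2$. Then $\int_{T_i}|\Delta|\le Ch^{d+2}$. Global optimality for $\psi$ gives $\int_{T_i}\Delta\psi\ge0$. We bound the other two terms in two cases.

*Case 1: some member $j$ has no point of $a$ within $bh$.* On the support of $\omega_j$ we have $\rho_a^2\ge9b^2h^2/16$. On each of the $k$ supports we have $\rho_\eta^2\le b^2h^2/(16k)$. The bump term therefore contributes at least $cKh^{d+3}$, while the term $e$ contributes at least $-Ch^{d+3}$.

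*Case 2: after relabeling, $a_j=\eta_j+u_j$ with $u=\max_j|u_j|\le bh$.* By radial symmetry, the bump term contributes at least $cKh^{d+1}u^2$. On $P_j$, the function $\Delta$ equals $|u_j|^2-2z\cdot u_j$, except within distance $Cu$ of a bisector, where the discrepancy is at most $Chu$. The linear part integrates to zero against $e$. So the term $e$ contributes at least $-Ch^{d+1}u^2$.

For large $K$, both cases give $\int_{T_i}\Delta\phi_N\ge0$, a contradiction. ∎

## VI. Conclusions

For a smooth sensory field, groups of neighbors of fixed size can certify and reach any prescribed fraction of the globally optimal coverage quality, however large the team. The group coverage regret controls the global cost with a nearly optimal exponent, and group gossip needs nearly linearly many rounds in the worst case.

Several questions remain. Our threshold $k_0$ is not explicit, and the results make no claim about $k=2$. We have not shown that the rate $k^{-1/d}$ is sharp, or that the loss $\kappa_k$ is necessary. An explicit mesh condition in Corollary 8 would also be useful in practice.
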